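# The Error Floor of Variational Denoisers: Sharp Lower Bounds for Score Approximation in Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei and Wu bound the score estimation error of diffusion models for Ising distributions by unrolling a mean-field iteration with a quadratic correction. Their bound contains a variational error that does not decrease with network size or sample size. We determine how small this error can be when the correction is chosen optimally.

For every distribution on the hypercube, the error is at least a constant times the sum of the fourth powers of the off-diagonal mean posterior covariances, divided by the dimension $d$. For every Ising model whose coupling matrix has operator norm below an absolute constant, a diagonal correction attains this order. At every temperature, the error is bounded away from zero on bounded-degree graphs and is $\Omega(1/d)$ for the Sherrington–Kirkpatrick model. It is also bounded away from zero for some dense models with couplings of order $d^{-1/2}$. Related lower bounds hold for non-convex free energies.

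## 1 Introduction

A diffusion model for a distribution $\mu$ on $\{\pm1\}^d$ must estimate the denoiser
$$
m_t(z)=\mathbb E[x\mid \lambda_tx+\sigma_tg=z],\qquad x\sim\mu,\quad g\sim\mathcal N(0,I_d),\quad(\lambda_t,\sigma_t^2)=(e^{-t},1-e^{-2t}).
$$
The score is then $s_t(z)=(\lambda_tm_t(z)-z)/\sigma_t^2$. For the Ising model $\mu(x)\propto\exp(\langle x,Ax\rangle/2)$, Mei and Wu [MW23] replace $m_t$ by the minimizer of the naive mean-field free energy plus a correction $\langle m,Km\rangle/2$. A residual network can compute this minimizer, and their Theorem 1 gives
$$
\mathbb E\|\hat s_t-s_t\|_2^2/d\;\lesssim\;\lambda_t^2\sigma_t^{-4}\big(\varepsilon_{{\rm VI},t}^2+\varepsilon_{\rm ResN}^2+\varepsilon_{\rm gen}^2\big).\tag{Score}
$$
The last two terms vanish with enough neurons and data. The first, the mean squared error of the variational minimizer, is the subject of their Assumption 1.

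**How small can the first term be?** Mei and Wu prove that it is $o(1)$ for the Sherrington–Kirkpatrick (SK) model at high temperature. They conjecture the rate $1/d$ there, and consistency for several other random ensembles. The matrix $K$ may depend arbitrarily on the model and on $t$. One could therefore hope for a faster rate, or for consistency on the lattice Markov random fields that motivate their work.

**Our contributions.** We rule out both possibilities and identify the quantity that governs the error.

- Theorem 1 gives a lower bound for every distribution on the hypercube and every correction that makes the iteration a uniform contraction.
- Theorem 2 gives a matching upper bound for every coupling matrix of small operator norm. In this regime we obtain a necessary and sufficient condition for variational consistency.
- Corollaries 1 and 2 evaluate the floor. Models of average degree $k$ with nondegenerate couplings have floor $\Omega(1/k)$ at every temperature, and this order is attained.
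- Theorem 3 treats arbitrary corrections and arbitrary stationary points.

## 2 Preliminaries: the variational denoiser

Put $\gamma=\lambda_t^2/\sigma_t^2$ and rescale the observation to $h=\lambda_tz/\sigma_t^2=\gamma x+\sqrt\gamma\,g$. The posterior is proportional to $\mu(x)e^{\langle h,x\rangle}$. We write $m(h)$ for its mean and $C(h)=\nabla m(h)$ for its covariance, and set $\bar C=\mathbb E\,C(h)$.

The free energy of [MW23] depends on $A$ and $K$ only through the symmetric part $U$ of $A-K$. Their assumption requires $\|U\|_{\rm op}\le\rho<1$. The minimizer $\hat m_U(h)$ is then the unique solution of
$$
\hat m=\tanh(h+\eta+U\hat m).\tag{VI}
$$
Here $\eta=0$, except in their conditional model, where $\eta=A_{12}\theta$. Fix $\rho\in[1/2,1)$, and define (with $\eta=0$)
$$
\mathcal E_t(\mu)=\inf_{U=U^{\mathsf T},\ \|U\|_{\rm op}\le\rho}\frac1d\,\mathbb E\|\hat m_U(h)-m(h)\|_2^2,\qquad
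\Delta_t(\mu)=\frac1d\sum_{i\ne j}\bar C_{ij}^4.\tag{Floor}
$$
Thus $\mathcal E_t$ is the best value of $\varepsilon^2_{{\rm VI},t}$ available in (Score).

The diagonal of $A$ does not affect $\mu$, so we always set it to zero. We write $\psi_t=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma\,g_1)$ for the minimum mean squared error of a single uniform bit. The symbol $\circ$ denotes the entrywise product.

## 3 The error floor in Ising models

The lower bound makes no assumption on $\mu$ and holds coordinate by coordinate.

**Theorem 1.** *For $T>0$ and $\rho<1$ there is $c=c(T,\rho)>0$ such that the following holds. Let $\mu$ be any distribution on $\{\pm1\}^d$, let $0<t\le T$ and $\eta\in\mathbb R^d$, and let $U$ be symmetric with $\|U\|_{\rm op}\le\rho$. Then the solution of* (VI) *satisfies, for every $i$,*
$$
\mathbb E(\hat m_i-m_i)^2\ \ge\ c\sum_{j\ne i}\bar C_{ij}^4 .
$$
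*In particular, $\mathcal E_t(\mu)\ge c\,\Delta_t(\mu)$.*

Because $\eta$ is arbitrary, the theorem also applies to the conditional model of [MW23, Assumption 3], separately for each conditioning vector. The next result shows that the bound has the right order.

**Theorem 2.** *There are absolute constants $\alpha,c_1>0$ such that the following holds. Let $\mu$ be an Ising model with $\|A\|_{\rm op}\le\alpha$, and let $t>0$. Then there is a diagonal matrix $K$ such that $U=A-K$ has $\|U\|_{\rm op}\le1/2$ and*
$$
\frac1d\,\mathbb E\|\hat m_U-m\|_2^2\ \le\ \frac4d\,\mathbb E\|\operatorname{atanh}m-h-Um\|_2^2\ \le\ c_1\psi_t^{-8}\Delta_t(\mu).
$$
*Hence $\mathcal E_t(\mu)\asymp\Delta_t(\mu)$, with constants depending only on $t$ and $\rho$.*

In this regime, the floor tends to zero along a sequence of models if and only if $\Delta_t\to0$. Off-diagonal entries of $K$ can improve it by at most a constant factor.

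### 3.1 Evaluating the floor in examples

Our first corollary has no high-temperature hypothesis.

**Corollary 1.** *Let $\mu$ be an Ising model with $\|A\|_{\rm op}\le\Lambda$ and $\|A\|_F^2\ge\kappa d$. There is $c=c(t,\rho,\Lambda,\kappa)>0$, uniform for $t$ in compact subsets of $(0,\infty)$, such that:*

*(a) If $A$ has at most $kd$ nonzero entries, then $\mathcal E_t(\mu)\ge c/k$.*

*(b) If every row of $A$ equals some other row, then $\mathcal E_t(\mu)\ge c$.*

**Lattice models.** For the nearest-neighbor model on a square grid, at any inverse temperature $\beta>0$, part (a) gives a floor that is independent of $d$.

**The SK model.** Let $A$ be the off-diagonal part of $\beta$ times a GOE matrix with off-diagonal variance $1/d$. For every $\beta>0$, part (a) gives $\mathcal E_t\ge c/d$ with probability tending to one.

**A dense model with a constant floor.** Let $A_0$ be an SK coupling matrix and take
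$$
A=\frac12\begin{pmatrix}A_0&A_0\\A_0&A_0\end{pmatrix}.
$$
The nonzero entries of $A$ are Gaussian with variance of order $1/d$, and $\|A\|_{\rm op}$ can be made as small as we like. Yet part (b) gives a floor of constant order. So small entries and high temperature together do not imply variational consistency.

**Corollary 2.** *Let $\alpha$ be as in Theorem 2, and let $c_2$ be a sufficiently large absolute constant.*

*(a) If $(A_{ij})_{i<j}$ are independent and centered, then for every $t>0$,*
$$
\mathbb E_A\big[\mathcal E_t\,\mathbf 1\{\|A\|_{\rm op}\le\alpha\}\big]\le\frac{c_2}{d}\sum_{i\ne j}\mathbb E A_{ij}^4.
$$

*(b) Let $A$ be the off-diagonal part of $OEO^{\mathsf T}$, where $O$ is Haar distributed on ${\rm SO}(d)$, $d\ge3$, and $E$ is diagonal with $\|E\|_{\rm op}\le\alpha/2$. Then $\mathbb E_A\mathcal E_t\le c_2\psi_t^{-8}/d$.*

*(c) For the Curie–Weiss model, $A_{ij}=\beta/d$ with $0<\beta\le\alpha$ and $d\ge2$, we have $\mathcal E_t\asymp\beta^4/d^3$, with constants depending on $t$ and $\rho$.*

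At sufficiently high temperature, the SK floor therefore has exact order $1/d$. Direct sums of copies of an SK block of size $k$ show that Corollary 1(a) is sharp for every $k$. In the same regime, parts (a) and (b) confirm the conjectures of [MW23, Section 3.1] for non-Gaussian Wigner, multi-species and orthogonally invariant couplings, and supply a rate. Part (c) replaces the $O(1/d)$ bound in their ferromagnetic example by the exact order.

### 3.2 Discussions

**Consequences for the sampling bound.** The per-coordinate KL bound of [MW23, Corollary 1] contains the term $\delta^{-1}\sup_t\varepsilon_{{\rm VI},t}^2$, where $\delta$ is the early-stopping time and the supremum includes $t=1$. Under Corollary 1(a), this term is at least $c/(\delta k)$. It does not vanish on lattices. For the SK model, with their choice $\delta\asymp\varepsilon^2$, making it $O(\varepsilon^2)$ requires $d\gtrsim\varepsilon^{-4}$. This is the dimension used in their sample complexity calculation.

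**Consequences for the reverse process.** By Girsanov's theorem, the KL divergence between the path laws of the exact and the variational reverse diffusions, started from the same law, is $\int\mathbb E\|\hat s_t-s_t\|_2^2\,dt$. Under Corollary 1(a), the times $t\in[1,2]$ alone contribute at least $cd/k$. For the SK model, this divergence cannot tend to zero under any admissible schedule $(K_t)$.

### 3.3 Proof outline of Theorems 1 and 2

Every true denoiser on the hypercube satisfies $\partial_im_i=1-m_i^2$. For a variational denoiser with Jacobian $G$, the defect $G_{ii}-(1-\hat m_i^2)$ must therefore be small in a weak sense. We differentiate the defect along a vector field chosen so that every other coordinate $j$ contributes a multiple of $G_{ij}^2$ with the same sign. The Gaussian divergence of this field has bounded $L^2$ norm in every dimension. This yields Theorem 1 (Appendix B).

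For Theorem 2, we remove site $i$ and study the field it receives from the other spins. The third cumulant of this field, and the fluctuation of its variance with $h$, are both controlled by the squared $\ell^4$ norm of one response vector. That vector concentrates, and its mean is comparable to the $i$-th row of $\bar C$ (Appendix C).

## 4 Generalization to non-convex free energies

Theorem 1 keeps $\rho$ away from one. Mei and Wu suggest weakening their assumption to local convexity. The following bounds need no convexity at all.

**Theorem 3.** *For $t>0$ there is $c=c(t)>0$ such that the following holds. Let $\mu$ have full support on $\{\pm1\}^d$, let $\ell:\{\pm1\}^d\to\mathbb R$ be arbitrary, and put $y=\mathbb E[\ell(x)\mid h]$. Then, for every $i$,*
$$
\text{(a)}\quad\mathbb E(\operatorname{atanh}m_i-h_i-y)^2\ge c\sum_{j\ne i}\bar C_{ij}^4,\qquad
\text{(b)}\quad\mathbb E\big(m_i-\tanh(h_i+y)\big)^2\ge c\max_{j\ne i}\bar C_{ij}^{12}.
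$$

Take $\ell(x)=(Ux)_i$. Part (a) shows that the residual in Theorem 2 has the optimal order among *all* matrices $U$, symmetric or not and of any norm. Part (b) gives the following.

**Corollary 3.** *Let $U$ be any matrix and let $\hat m(h)$ be any measurable solution of* (VI)*. Under the hypotheses of Corollary 1(a),*
$$
\frac1d\,\mathbb E\|\hat m-m\|_2^2\ \ge\ \frac{c(t,\Lambda,\kappa)}{k^6\,(1+\|U\|_{\rm op})^2}.
$$
*Under the hypotheses of Corollary 1(b), the same bound holds without the factor $k^6$.*

The constant floors of Section 3.1 thus persist when $\rho\to1$. They also persist for every stationary point of a non-convex free energy with bounded $\|U\|_{\rm op}$.

## 5 Other related work

**TAP equations.** The correction goes back to [TAP77]. For Gaussian SK couplings, the equations were proved in [Tal11, Cha10, ABSY21], including upper bounds of order $1/d$. They were used along a localization process in [EMS22, DLSS26]. For orthogonally invariant couplings, [FLS22] proves an $o(1)$ error at sufficiently high temperature. Sparse variance profiles are treated in [Hac26]. These results use the randomness of the couplings, whereas Theorem 2 holds for each fixed matrix.

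**Limits of mean-field approximations.** The failure of the uncorrected free energy is studied in [FMM21]. For spherical spin glasses, [HMP24, HMP26] compute corrections beyond the TAP mean. We know of no earlier lower bound that is uniform over correction matrices, or that applies to arbitrary distributions. The fourth power is suggested by the second-order term of Plefka's expansion [Ple82]. The identity $G_{ii}=1-\hat m_i^2$ is the self-consistency condition of adaptive TAP [OW01]; we show quantitatively that a fixed matrix cannot satisfy it.

**Ising models under spectral conditions.** We use the Hubbard–Stratonovich representation as in [BB19], and we differentiate its Langevin dynamics in the manner of Helffer and Sjöstrand [HS94]. Langevin dynamics is applied to the free energy under a spectral condition in [MR26]. Central limit theorems for linear statistics, under an additional mean-field condition, appear in [LDM25]. The variance estimate in Appendix B.2 is of the type introduced in [Cha07].

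## 6 Discussions

**Scope.** Our lower bounds concern variational denoisers, and hence the networks constructed in [MW23] as their size grows. They do not exclude a different network with smaller error. The statement about the reverse process concerns path laws, not terminal laws. The upper bounds need a small constant $\alpha$, which we have not optimized, and do not cover the whole SK range $\beta<1/4$ considered in [MW23].

**Future directions.** It would be useful to know whether Theorem 2 holds for all $\|A\|_{\rm op}<1/2$. We also leave open the floors for the latent variable and sparse coding free energies of [MW23], which have hidden variational parameters.

## A Technical preliminaries

### A.1 Gaussian integration by parts

Derivatives in $h$ are taken at fixed $x$, with $g=(h-\gamma x)/\sqrt\gamma$. For a vector field $X$, write $\nabla_Xf=\langle X,\nabla f\rangle$ and $\delta X=\gamma^{-1/2}\langle g,X\rangle-\operatorname{div}X$. For smooth functions with polynomially bounded derivatives, conditioning on $x$ gives the standard identities
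$$
\mathbb E\nabla_Xf=\mathbb E[f\,\delta X],\qquad
\mathbb E(\delta X)^2=\gamma^{-1}\mathbb E\|X\|_2^2+\mathbb E\operatorname{tr}[(\nabla X)^2].\tag{1}
$$
The last trace is at most $\|\nabla X\|_F^2$.

### A.2 The posterior of two sites

Let $\mu$ have full support and fix $i\ne j$. Let $\mathcal F$ be generated by $(h_l)_{l\ne i,j}$, and define
$$
q_{bb'}=\mathbb P(x_i=b,x_j=b'\mid\mathcal F),\qquad C^0=\operatorname{Cov}(x_i,x_j\mid\mathcal F)=4\det q,\qquad Z=\sum_{b,b'}q_{bb'}e^{bh_i+b'h_j}.
$$
The posterior law of $(x_i,x_j)$ given $h$ is $q_{bb'}e^{bh_i+b'h_j}/Z$, so $C_{ij}=C^0/Z^2$. Given $\mathcal F$, the pair $(h_i,h_j)$ has density $e^{-\gamma}Z$ with respect to $\mathcal N(0,\gamma I_2)$. Writing $\mathbb E_0$ for expectation under this Gaussian law, we get
$$
\mathbb E[C_{ij}\mid\mathcal F]=C^0e^{-\gamma}\,\mathbb E_0[1/Z].\tag{2}
$$
By convexity, $1/Z\le\sum q_{bb'}e^{-bh_i-b'h_j}$, so $\mathbb E_0[1/Z]\le e^\gamma$. Hence $|\bar C_{ij}|\le\mathbb E|C^0|$.

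### A.3 Concentration in the observation

We use [EKZ22, Theorem 1]: an Ising measure with coupling $0\preceq J\prec I$ satisfies
$$
(1-\|J\|_{\rm op})\operatorname{Var}F\le\sum_l\mathbb E\operatorname{Var}(F\mid x_{-l}).\tag{3}
$$
For a bounded continuous $f$, let $\operatorname{osc}_lf(h)$ be the supremum of $|f(h')-f(h)|$ over all $h'$ that differ from $h$ only in coordinate $l$. Put $\Gamma_f=\sum_l(\operatorname{osc}_lf)^2$.

**Lemma 1.** *If $\mu$ is an Ising model with $\|A\|_{\rm op}\le1/6$, then, with absolute constants,*
$$
\operatorname{Var}f(h)\lesssim\mathbb E\Gamma_f,\qquad\mathbb E(f-\mathbb Ef)^4\lesssim\mathbb E\Gamma_f^2.
$$

*Proof.* Since $x$ and $g$ are independent, $\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid g)+\mathbb E\operatorname{Var}(f\mid x)$. Apply (3) with $J=A+I/6$ to the first term, and the Efron–Stein inequality to the second. This proves the first bound.

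For the second, assume $\mathbb Ef=0$. We have $\Gamma_{f^2}\le8f^2\Gamma_f+2\Gamma_f^2$. Therefore
$$
\mathbb Ef^4=\operatorname{Var}(f^2)+(\mathbb Ef^2)^2\lesssim(\mathbb Ef^4)^{1/2}(\mathbb E\Gamma_f^2)^{1/2}+\mathbb E\Gamma_f^2,
$$
which gives the claim. ∎

## B Proofs for Section 3: lower bounds

### B.1 Proof of Theorem 1

Implied constants depend only on $T$ and $\rho$. Note that $t\le T$ bounds $1/\gamma$. Let
$$
\hat D=\operatorname{diag}(1-\hat m_l^2),\qquad G=\nabla\hat m=(\hat D^{-1}-U)^{-1},\qquad M=\hat D^{-1}G=I+UG.
$$
The matrix $G$ is symmetric, and both $G$ and $M$ have operator norm at most $1/(1-\rho)$. For any vector field $X$, we have $\nabla_X\hat m=GX$, and differentiating the inverse gives
$$
\nabla_XG=-2M^{\mathsf T}\operatorname{diag}(\hat m\circ GX)\,M.\tag{4}
$$
In particular, $\|\partial_iG\|_{\rm op}\lesssim1$. Fix $i$, and put $f=m_i-\hat m_i$ and $\varepsilon=\|f\|_{L^2}$.

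**Step 1: the defect is weakly small.** Let $R=G_{ii}-1+\hat m_i^2$. Since $\partial_im_i=1-m_i^2$, we have
$$
R=-\partial_if-(m_i+\hat m_i)f.
$$
For a test function $\varphi$, apply (1) to the vector field $\varphi e_i$. This gives
$$
|\mathbb E[R\varphi]|\lesssim\varepsilon\big(\|\varphi\|_{L^2}+\|\partial_i\varphi\|_{L^2}\big).\tag{5}
$$

**Step 2: extracting the squares.** Let $\omega$ be a deterministic unit vector with $\omega_i=0$. Put $p_1(s)=s(1-s^2)$ and $p_2(s)=s(1-s^2)^2$, and define
$$
X=\omega\circ p_1(\hat m)-U\big(\omega\circ p_2(\hat m)\big)=G^{-1}\big(\omega\circ p_2(\hat m)\big).
$$
Then $\nabla_X\hat m_i=0$, and (4) gives
$$
\nabla_XR=-2\sum_{j\ne i}\omega_j\hat m_j^2G_{ij}^2.\tag{6}
$$
Moreover, $\nabla X=HG$, where $H=\operatorname{diag}(\omega\circ p_1'(\hat m))-U\operatorname{diag}(\omega\circ p_2'(\hat m))$. Since $\|\omega\|_2=1$ and $|\partial_i\hat m_l|\lesssim1$, both $\|H\|_F$ and $\|\partial_iH\|_F$ are $\lesssim1$. Hence, pointwise,
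$$
\|X\|_2+\|\nabla X\|_F+\|\partial_iX\|_2+\|\nabla\partial_iX\|_F\lesssim1.
$$
We have $\partial_i\delta X=\gamma^{-1}X_i+\delta(\partial_iX)$. So (1) shows that $\delta X$ and $\partial_i\delta X$ have $L^2$ norm $\lesssim1$. By (5), $|\mathbb E\nabla_XR|=|\mathbb E[R\,\delta X]|\lesssim\varepsilon$. Taking the supremum over $\omega$ in (6),
$$
\sum_{j\ne i}\big(\mathbb E[\hat m_j^2G_{ij}^2]\big)^2\lesssim\varepsilon^2.\tag{7}
$$

**Step 3: removing the weight.** For $j\ne i$, let $Y=e_j-\hat D_{jj}Ue_j$, so that $GY=\hat D_{jj}e_j$. By (4), $\nabla_YG_{ij}=-2\hat m_jM_{jj}G_{ij}$. Consequently,
$$
G_{ij}=\nabla_Y(\hat m_jG_{ij})+(1+2M_{jj})\hat m_j^2G_{ij}.
$$
Here $\|Y\|_2\le2$, and $\nabla Y=2\hat m_j(Ue_j)(Ge_j)^{\mathsf T}$ has Frobenius norm $\lesssim1$. So (1) and Cauchy–Schwarz give $|\mathbb EG_{ij}|\lesssim\|\hat m_jG_{ij}\|_{L^2}$. Together with (7),
$$
\sum_{j\ne i}(\mathbb EG_{ij})^4\lesssim\varepsilon^2.
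$$

**Step 4: passing to the true covariance.** We have $\bar C_{ij}-\mathbb EG_{ij}=\mathbb E\partial_jf=\gamma^{-1/2}\mathbb E[g_jf]$. By Bessel's inequality, the squares of these numbers sum to at most $\varepsilon^2/\gamma$. Since $\varepsilon\le2$, their fourth powers sum to $\lesssim\varepsilon^2$. Combining this with Step 3 proves the theorem. ∎

### B.2 Proof of Corollary 1

Constants now depend on $t,\Lambda,\kappa$. Write $\langle\cdot\rangle$ for posterior expectation and $a_i$ for the $i$-th row of $A$. Set $\ell_i=h_i+(Ax)_i$ and $\tau_i=\tanh\ell_i$, and let $\nu_i(h)$ be the posterior standard deviation of $\tau_i$. We first show that
$$
\sum_i\mathbb E\nu_i\gtrsim d.\tag{8}
$$
Let $\mathsf d_jF=\frac12(F|_{x_j=1}-F|_{x_j=-1})$. Conditioning on $x_{-j}$ gives
$$
\langle(x_j-\tau_j)F\rangle=\langle(1-\tau_j^2)\,\mathsf d_jF\rangle.\tag{9}
$$
The quantity $\mathsf d_j\tau_l$ equals $A_{jl}$ times the average of $\operatorname{sech}^2$ over an interval of length $2|A_{jl}|$ with endpoint $\ell_l$. Thus
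$$
|\mathsf d_j\tau_l-A_{jl}(1-\tau_l^2)|\le A_{jl}^2,\qquad A_{jl}\,\mathsf d_j\tau_l\ge e^{-4\Lambda}A_{jl}^2(1-\tau_l^2).
$$
Put $S_i=\sum_jA_{ij}(x_j-\tau_j)$, which has posterior mean zero. The matrix $(A_{jl}^2)$ has row sums, and hence operator norm, at most $\Lambda^2$. So (9) with $F=S_i$ gives
$$
\langle S_i^2\rangle\le(1+\Lambda+\Lambda^2)\|a_i\|_2^2\lesssim1.
$$
Using (9) with $F=\tau_i$, and $\operatorname{sech}^2s\ge e^{-2|s|}$,
$$
\nu_i\gtrsim\langle S_i\tau_i\rangle\gtrsim\sum_jA_{ij}^2\big\langle e^{-2|\ell_i|-2|\ell_j|}\big\rangle.
$$
Sum over $i$, take expectations, and apply Jensen's inequality with weights $A_{ij}^2/\|A\|_F^2$. Since $\mathbb E|h_i|\le\gamma+\sqrt\gamma$ and $\sum_i\|a_i\|_2^2|(Ax)_i|\le\Lambda^3d$, we obtain
$$
\sum_i\mathbb E\nu_i\gtrsim\kappa d\exp\{-4(\gamma+\sqrt\gamma+\Lambda^3/\kappa)\}.
$$
This is (8).

**Part (a).** The function $\tanh$ is increasing and 1-Lipschitz, so
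$$
\sum_jA_{ij}C_{ij}=\operatorname{Cov}(\tau_i,\ell_i\mid h)\ge\nu_i^2.
$$
By (8) and Hölder's inequality,
$$
d\lesssim\sum_{i\ne j}A_{ij}\bar C_{ij}\le\|A\|_F\,(kd)^{1/4}(d\Delta_t)^{1/4}\le\Lambda d\,(k\Delta_t)^{1/4}.\tag{10}
$$
Hence $\Delta_t\gtrsim1/k$, and Theorem 1 applies.

**Part (b).** Suppose $a_i=a_{i'}$ with $i'\ne i$. Then $A_{ii'}=0$, so $x_i$ and $x_{i'}$ are independent given $h$ and the other spins. Both $\tau_i$ and $\tau_{i'}$ are increasing functions of $(Ax)_i$, and the ratio of their derivatives is at least $e^{-2|h_i-h_{i'}|}$. Thus
$$
C_{ii'}=\operatorname{Cov}(\tau_i,\tau_{i'}\mid h)\ge e^{-2|h_i-h_{i'}|}\nu_i^2.
$$
By Cauchy–Schwarz, $\bar C_{ii'}\ge(\mathbb E\nu_i)^2/\mathbb Ee^{2|h_i-h_{i'}|}\gtrsim(\mathbb E\nu_i)^2$. Now (8) gives
$$
\frac1d\sum_i\max_{j\ne i}|\bar C_{ij}|\gtrsim1.\tag{11}
$$
Hence $\Delta_t\gtrsim1$, and Theorem 1 applies. ∎

## C Proofs for Section 3: upper bounds

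Throughout this appendix, implied constants are absolute, and $\alpha\le1/6$ is sufficiently small. The Schatten 4-norm satisfies
$$
\sum_j\|Fe_j\|_2^4\le\|F^{\mathsf T}F\|_F^2=\|F\|_{S_4}^4,\qquad\|\operatorname{diag}(w)F\|_{S_4}\le\|w\|_4\|F\|_{\rm op}.\tag{12}
$$
The first inequality also holds for rows.

### C.1 Response bounds at a fixed field

**Lemma 2.** *Consider an Ising model with coupling $\|J\|_{\rm op}\le\alpha$ and an arbitrary field $h$. Let $m$ be its mean and $C$ its covariance. Put $D=\operatorname{diag}(1-m_l^2)$ and $B=J+2\alpha I$. For a vector $a$, define*
$$
u=D^{-1}Ca,\qquad v=a+BCa.
$$
*Then:*

1. $\|C\|_{\rm op}\le2$ *and* $\|D^{-1}C\|_{\rm op}\lesssim1$;
2. $\|u-v\|_4\lesssim\sqrt\alpha\,\|v\|_4$;
3. $\|D^{-1}(\nabla_aC)a\|_2\lesssim\|v\|_4^2$;
4. $\sum_j\|D^{-1}(\nabla_aC)Be_j\|_2^4\lesssim\alpha^4\|v\|_4^4$.

*Proof.* **A stationary representation.** We have $\alpha I\preceq B\preceq3\alpha I$. By the Hubbard–Stratonovich identity, $m$ is the mean of $\tanh(h+\phi)$ under the density proportional to
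$$
e^{-\langle\phi,B^{-1}\phi\rangle/2}\prod_l\cosh(h_l+\phi_l).
$$
This is the unique invariant law of the contractive diffusion
$$
d\phi_s=(-\phi_s+B\tanh(h+\phi_s))\,ds+\sqrt{2B}\,dW_s.
$$
Let $W$ be a two-sided Brownian motion, and write $\mathbf E$ for expectation over it. Put $(\mathcal KF)_s=\int_0^\infty e^{-r}F_{s-r}\,dr$ and $\xi_s=\sqrt{2B}\int_{-\infty}^se^{-(s-r)}dW_r$. The stationary process $Y=h+\phi$ solves
$$
Y=h+\xi+B\mathcal K\tanh Y.
$$
For each path $\xi$, this is a contraction equation for $Y-h-\xi$ in the space of bounded continuous paths. By the implicit function theorem, $Y$ is smooth in $h$ and in bounded continuous perturbations of $\xi$, with bounded derivatives. Thus $m=\mathbf E\tanh Y_0$ may be differentiated under the expectation.

Let $\mathcal D_s=\operatorname{diag}(\operatorname{sech}^2Y_s)$ and $\mathcal R=\sum_{n\ge0}(B\mathcal K\mathcal D)^n$. Consider any of the norms $F\mapsto\sup_s\big\|\,\|F_s\|\,\big\|_{L^p}$, where the inner norm is Euclidean, operator or Schatten. By Minkowski's inequality, $\mathcal R$ has norm at most $1/(1-3\alpha)\le2$ for each of them.

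The Jacobian $P=\nabla_hY$ equals $\mathcal RI$, so $\|P_s\|_{\rm op}\le2$. Put $w=Pa$ and $\mathsf W=(\mathbf E\|w_0\|_4^4)^{1/4}$. Then
$$
C=\mathbf E[\mathcal D_0P_0],\qquad\mathbf Ew_0=v,\qquad\nabla_aP=\mathcal RB\mathcal K\big[\operatorname{diag}(\tanh''(Y)\circ w)P\big].
$$
Consequently, $\nabla_aC=\mathbf E[\mathcal D_0N]$, where $N=-2\operatorname{diag}(\tanh(Y_0)\circ w_0)P_0+\nabla_aP_0$. By (12) and $Pa=w$,
$$
\mathbf E\|N\|_{S_4}^4\lesssim\mathsf W^4,\qquad\mathbf E\|Na\|_2^2\lesssim\mathsf W^4.\tag{13}
$$

**Concentration over the Brownian motion.** Let $\mathsf D$ denote the Malliavin derivative. We use two standard inequalities on Wiener space:

- $\mathbf E(F-\mathbf EF)^4\le9\,\mathbf E\|\mathsf DF\|^4$ (see [NPR09]);
- $F-\mathbf EF$ is sub-Gaussian with variance proxy $L^2$ whenever $\|\mathsf DF\|\le L$.

A unit Cameron–Martin perturbation of $W$ changes each $\xi_s$ by at most $\sqrt{3\alpha}$. Hence $\mathsf DY=\mathcal R\,\mathsf D\xi$ has operator norm at most $2\sqrt{3\alpha}$ at each time. Also,
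$$
\mathsf Dw=\mathcal RB\mathcal K\big[\operatorname{diag}(\tanh''(Y)\circ w)\,\mathsf DY\big].
$$
Using (12),
$$
\mathbf E\|w_0-v\|_4^4\le9\,\mathbf E\|\mathsf Dw_0\|_{S_4}^4\lesssim\alpha^6\mathsf W^4.
$$
For small $\alpha$, the triangle inequality now gives
$$
\mathsf W\le2\|v\|_4.\tag{14}
$$

Each coordinate $Y_{0,l}$ is sub-Gaussian about its mean $\bar Y_l$, with variance proxy $12\alpha$. The functions $\log(1\pm\tanh)$ are 2-Lipschitz, so
$$
1\pm m_l=(1+O(\sqrt\alpha))(1\pm\tanh\bar Y_l).
$$
Multiplying the two relations gives $D_{ll}=(1+O(\sqrt\alpha))\operatorname{sech}^2\bar Y_l$. Since $\log\operatorname{sech}^2$ is also 2-Lipschitz, the weight $\omega_l=\operatorname{sech}^2(Y_{0,l})/D_{ll}$ satisfies $\|\omega_l-1\|_{L^2}\lesssim\sqrt\alpha$. By Cauchy–Schwarz in each coordinate, every random vector $V$ satisfies
$$
\|D^{-1}\mathbf E[\mathcal D_0V]\|_2^2\lesssim\mathbf E\|V\|_2^2.\tag{15}
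$$

**Conclusion.** Claim 1 follows from $\|P_0\|_{\rm op}\le2$ and (15). Claim 2 follows from $u_l-v_l=\mathbf E[(\omega_l-1)w_{0,l}]$ and (14). Claim 3 follows from (13), (14) and (15) with $V=Na$. For claim 4, take $V=NBe_j$ in (15). By Jensen's inequality and (12), the sum is $\lesssim\mathbf E\|NB\|_{S_4}^4\lesssim\alpha^4\|v\|_4^4$. ∎

**Lemma 3.** *In the setting of Lemma 2, regard $C$ and $v$ as functions of $h$. Then, pointwise,*
$$
\Gamma_{\langle a,Ca\rangle}\lesssim\|v\|_4^4,\qquad\sum_j\Gamma_{v_j}^2\lesssim\alpha^4\|v\|_4^4.
$$

*Proof.* Fix a vector $p$, and vary only $h_l$. The conditional laws given $x_l=\pm1$ do not change. Half the difference of their means is the vector $\mathsf b=Ce_l/D_{ll}$. By the law of total covariance, $\langle p,Ca\rangle$ is an affine function of $m_l$ plus $(1-m_l^2)\langle p,\mathsf b\rangle\langle a,\mathsf b\rangle$.

Since $dm_l/dh_l=D_{ll}$ and the third cumulant is symmetric, the derivative of this quadratic function of $m_l$ is $(D^{-1}(\nabla_aC)p)_l$. The variable $m_l$ changes by at most 2, so
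$$
\operatorname{osc}_l\langle p,Ca\rangle\le2\big|(D^{-1}(\nabla_aC)p)_l\big|+4\big|u_l\,(D^{-1}Cp)_l\big|.
$$
For the first claim, take $p=a$ and use claims 2 and 3 of Lemma 2. For the second, take $p=Be_j$, use claim 4, and apply (12) to $\operatorname{diag}(u)D^{-1}CB$. ∎

### C.2 Proof of Theorem 2

Fix $i$. Let $J$ be $A$ with row and column $i$ deleted, and let $a$ be column $i$ without its diagonal entry. Then $\|J\|_{\rm op}\le\alpha$ and $\|a\|_2\le\alpha$. Apply Lemmas 2 and 3 to this cavity model. Denote its covariance by $C^{(i)}$, and write $u(s),v(s)$ for its response vectors at the field $h_{-i}+sa$. Expectations $\mathbb E$ remain under the law of $h$ in the full model. Put $\bar v=\mathbb Ev(0)$.

**Step 1: the response vector concentrates.** By Lemmas 1 and 3, $\mathbb E\|v(0)-\bar v\|_4^4\lesssim\alpha^4\,\mathbb E\|v(0)\|_4^4$. For small $\alpha$, it follows that
$$
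\mathbb E\|v(0)-\bar v\|_4^4\lesssim\alpha^4\|\bar v\|_4^4,\qquad
\operatorname{Var}\langle a,C^{(i)}(h_{-i})a\rangle\lesssim\mathbb E\|v(0)\|_4^4\lesssim\|\bar v\|_4^4.\tag{16}
$$
Claim 3 of Lemma 2 and $\|v(s)\|_4\le2\alpha$ give $\|v'(s)\|_4\lesssim\alpha\|v(s)\|_4^2\lesssim\alpha^2\|v(s)\|_4$. By Grönwall's inequality,
$$
\sup_{|s|\le1}\|v(s)-v(0)\|_4\lesssim\alpha^2\|v(0)\|_4.\tag{17}
$$

**Step 2: the residual.** Let $\varphi(s)$ be the log partition function of the cavity model at $h_{-i}+sa$. Conditioning on $x_i$ gives the exact formulas
$$
\operatorname{atanh}m_i-h_i=\frac{\varphi(1)-\varphi(-1)}2,\qquad(Am)_i=\frac{1+m_i}2\varphi'(1)+\frac{1-m_i}2\varphi'(-1).
$$
We have $\varphi''(0)=\langle a,C^{(i)}(h_{-i})a\rangle$. By Lemma 2 and (17), $|\varphi'''(s)|\lesssim\|v(0)\|_4^2$ for $|s|\le1$.

Choose $K_{ii}=\mathbb E\varphi''(0)\in[0,2\alpha^2]$, and do the same at every site. Then $U=A-K$ has norm at most $1/2$. By Taylor's theorem, the residual $r=\operatorname{atanh}m-h-Um$ satisfies
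$$
r_i=m_i\big(K_{ii}-\varphi''(0)\big)+O(\|v(0)\|_4^2).
$$
Thus (16) gives
$$
\mathbb Er_i^2\lesssim\|\bar v\|_4^4.\tag{18}
$$
Comparing $m=\tanh(h+Um+r)$ with (VI) gives $\|m-\hat m_U\|_2\le2\|r\|_2$. It remains to prove
$$
\|\bar v\|_4^4\asymp\psi_t^{-8}\sum_{j\ne i}\bar C_{ij}^4.\tag{19}
$$

**Step 3: comparison with the covariance.** For $j\ne i$, use the notation of Appendix A.2 and set
$$
L_j=\frac14\log\frac{q_{++}q_{--}}{q_{+-}q_{-+}}.
$$
The full posterior of $(x_i,x_j)$ has the same odds ratio as $q$. Also, $u_j(s)$ is the derivative in $s$ of the inverse hyperbolic tangent of the cavity mean of $x_j$. Therefore $L=\frac12\int_{-1}^1u(s)\,ds$. By Lemma 2, (16) and (17),
$$
|L_j|\lesssim\alpha,\qquad\big(\mathbb E\|L-\bar v\|_4^4\big)^{1/4}\lesssim\sqrt\alpha\,\|\bar v\|_4.\tag{20}
$$

Let $q_*$ be the smallest entry of $q$. We have
$$
\det q=q_{+-}q_{-+}(e^{4L_j}-1)=q_{++}q_{--}(1-e^{-4L_j}),
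$$
so $\det q$ equals $L_j$ times a factor between constant multiples of $q_*^2$ and $q_*$. In addition,
$$
4q_*\cosh h_i\cosh h_j\le Z\le4\cosh h_i\cosh h_j.
$$
Substituting both facts into (2) gives
$$
\mathbb E[C_{ij}\mid\mathcal F]=\psi_t^2\,\Omega_jL_j,\qquad q_*^2\lesssim\Omega_j\lesssim1.
$$

Next we bound $\mathbb Eq_*$ from below. Under $\mu$, given the other spins, each value of $(x_i,x_j)$ has probability at least
$$
\frac14\exp\Big(-2\Big|\sum_{l\ne i,j}A_{il}x_l\Big|-2\Big|\sum_{l\ne i,j}A_{jl}x_l\Big|-2|A_{ij}|\Big).
$$
So $q_*$ is at least the conditional expectation of this expression given $\mathcal F$. The measure $\mu$ is centered, and its covariance is at most $2I$ by Lemma 2. Jensen's inequality therefore gives $\mathbb Eq_*\gtrsim1$, and hence $\mathbb E\Omega_j\asymp1$. Finally,
$$
\psi_t^{-2}\bar C_{ij}=\bar v_j\,\mathbb E\Omega_j+\mathbb E[\Omega_j(L_j-\bar v_j)].
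$$
As a vector in $j$, the first term has $\ell^4$ norm comparable to $\|\bar v\|_4$. By (20), the second has $\ell^4$ norm $O(\sqrt\alpha)\|\bar v\|_4$. For small $\alpha$ this proves (19). Summing (18) over $i$ completes the proof. ∎

### C.3 Proof of Corollary 2

**Part (a).** Keep the notation of Appendix C.2, and let $\mu^{(i)}$ be the cavity model at zero field. The $\mu$-marginal of $x_{-i}$ has density $\cosh\langle a,x_{-i}\rangle/Z_i$ with respect to $\mu^{(i)}$. By symmetry and claim 1 of Lemma 2, $Z_i\le e^{\|a\|_2^2}\le2$. So $\mu^{(i)}$ is at most twice that marginal, and the same comparison holds for the two laws of $h_{-i}$.

Let $\mathbb E^{(i)}$ denote expectation when $h_{-i}$ is generated from $\mu^{(i)}$. By (16), $\|\mathbb E^{(i)}v(0)-\bar v\|_4\lesssim\alpha\|\bar v\|_4$. Hence
$$
\|\bar v\|_4\le2\|Qa\|_4,\qquad Q=I+B\,\mathbb E^{(i)}C^{(i)}(h_{-i}).
$$
The matrix $Q$ depends only on $J$, and $\|Q\|_{\rm op}\le2$. Define $Q=0$ when $\|J\|_{\rm op}>\alpha$. Since $a$ is independent of $Q$ and has independent centered entries,
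$$
\mathbb E_A[(Qa)_j^4\mid J]\le3\Big(\sum_lQ_{jl}^2\,\mathbb Ea_l^2\Big)^2+\sum_lQ_{jl}^4\,\mathbb Ea_l^4\le16\sum_lQ_{jl}^2\,\mathbb Ea_l^4.
$$
Sum over $j$, use (18), and then sum over $i$.

**Part (b).** Deleting the diagonal at most doubles the operator norm, so $\|A\|_{\rm op}\le\alpha$. We show that $\bar C_{ij}$ is Lipschitz in $A$, in Frobenius norm, on this convex set.

Let $H$ be symmetric with zero diagonal, and put $F(x)=\langle x,Hx\rangle/2$. By (3) and Lemma 2,
$$
\operatorname{Var}_\mu F\lesssim\mathbb E\|Hx\|_2^2\lesssim\|H\|_F^2.
$$
The derivative of $\bar C_{ij}$ in the direction $H$ is
$$
\mathbb E\big[(x_i-m_i)(x_j-m_j)(F-\mathbb E[F\mid h])\big]+\operatorname{Cov}(C_{ij}(h),F(x)).
$$
Its absolute value is at most $5(\operatorname{Var}_\mu F)^{1/2}$. Thus $\bar C_{ij}$ is an $O(1)$-Lipschitz function of $O$.

For $i\ne j$, negate row $i$ of $O$ and one further row other than $j$. This preserves Haar measure and changes the sign of $\bar C_{ij}$, so $\mathbb E_A\bar C_{ij}=0$. An $L$-Lipschitz function on ${\rm SO}(d)$ is sub-Gaussian about its mean with variance proxy $O(L^2/d)$ [Mec19, Chapter 5]. Hence $\mathbb E_A\bar C_{ij}^4\lesssim d^{-2}$, and Theorem 2 applies.

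**Part (c).** By permutation symmetry, $\bar v$ is a constant vector. We also have $\|\bar v-a\|_2\le6\alpha\|a\|_2$. Thus $\|\bar v\|_4^4\asymp\|a\|_4^4\asymp\beta^4/d^3$. Combine (19) with Theorems 1 and 2. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 3

Constants depend only on $t$. Put $\theta=\operatorname{atanh}m_i-h_i$ and $F=\theta-y$. The function $\theta$ depends only on $h_{-i}$, and $\tanh\theta=\mathbb E[x_i\mid h_{-i}]$.

**Two test functions.** Given $x_j=b$, the variable $s=\tanh h_j$ has density $(1+bs)\pi(s)$. Here $\pi$ is an even, smooth, positive density on $(-1,1)$ that depends only on $t$. Fix a smooth probability density $\varrho$ supported in $(-1/2,1/2)$, and define
$$
\chi(h_j)=\frac{\varrho''(s)}{\pi(s)},\qquad\chi_0(h_i)=c_0\operatorname{sgn}(h_i)\,\mathbf 1\{|\tanh h_i|\le1/2\}.
$$
Choose $c_0$ so that $\mathbb E[\chi_0(h_i)\mid x]=x_i$. Both functions are bounded, and $\mathbb E[\chi(h_j)\mid x]=\int\varrho''(s)(1+x_js)\,ds=0$.

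Fix $j\ne i$ and use the notation of Appendix A.2. The coordinates of $h$ are independent given $x$, so
$$
\mathbb E[\chi_0\chi\,y\mid\mathcal F]=\mathbb E[\chi_0\chi\,\ell(x)\mid\mathcal F]=0.
$$
With $\Phi(n)=n\operatorname{atanh}n$, the same independence gives
$$
\mathbb E[\chi_0\chi\,\theta\mid\mathcal F]=\mathbb E[x_i\chi\,\theta\mid\mathcal F]=\mathbb E[\chi\,\Phi(\tanh\theta)\mid\mathcal F].
$$
Let $n_i,n_j,n_{ij}$ be the means of $x_i,x_j,x_ix_j$ under $q$. Given $\mathcal F$, the variable $s$ has density $(1+n_js)\pi(s)$, and $\tanh\theta=(n_i+n_{ij}s)/(1+n_js)$. The last expectation is therefore $\int\varrho''\Psi=\int\varrho\Psi''$, where
$$
\Psi(s)=(1+n_js)\,\Phi\Big(\frac{n_i+n_{ij}s}{1+n_js}\Big),\qquad\Psi''(s)=\frac{\Phi''(\tanh\theta)\,(C^0)^2}{(1+n_js)^3}.
$$
Since $\Phi''\ge2$, we conclude that
$$
\mathbb E[\chi_0(h_i)\chi(h_j)F\mid\mathcal F]\ge(C^0)^2/4.\tag{21}
$$

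**Part (a).** The functions $\chi_0(h_i)\chi(h_j)$, for $j\ne i$, are bounded and pairwise orthogonal. By (21) and Appendix A.2, the inner product of the $j$-th one with $F$ is at least $\bar C_{ij}^2/4$. Bessel's inequality gives the claim.

**Part (b).** Condition on $\mathcal F$, and suppose that $\zeta=|C^0|>0$; note that $\zeta\le1$. Work on the square $\mathcal Q=[-1/2,1/2]^2$ in the coordinates $(\tanh h_i,\tanh h_j)$. The conditional density is $\gtrsim1$ on $\mathcal Q$. By (21), $S=\sup_{\mathcal Q}|F|\gtrsim\zeta^2$.

Each row sum of $q$ is at least $\zeta/4$, and
$$
e^{2\theta}=\frac{\sum_bq_{+b}(1+bs)}{\sum_bq_{-b}(1+bs)}.
$$
So on $\mathcal Q$, the function $\theta$ is $O(1)$-Lipschitz and $e^{2|\theta|}\lesssim1/\zeta$.

The function $y$ is a ratio of two polynomials that are affine in each coordinate. The denominator has bounded coefficients and lies in $[1/4,9/4]$ on $\mathcal Q$. By equivalence of norms on this four-dimensional polynomial space, $y$ has Lipschitz constant $\lesssim\sup_{\mathcal Q}|y|\lesssim S+1/\zeta$. The same bound then holds for the Lipschitz constant of $F$.

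It follows that $|F|\ge S/2$ on a subsquare of $\mathcal Q$ with side $\gtrsim S/(S+1/\zeta)\gtrsim\zeta^3$. On that subsquare,
$$
|m_i-\tanh(h_i+y)|\gtrsim e^{-2|\theta|}\min(|F|,1)\gtrsim\zeta^3.
$$
The conditional mean squared error is therefore $\gtrsim\zeta^{12}$. Finally, $\mathbb E\zeta^{12}\ge(\mathbb E\zeta)^{12}\ge\bar C_{ij}^{12}$. ∎

### D.2 Proof of Corollary 3

Every solution of (VI) satisfies
$$
\|m-\tanh(h+\eta+Um)\|_2\le(1+\|U\|_{\rm op})\|m-\hat m\|_2.
$$
Apply Theorem 3(b) with $\ell(x)=\eta_i+(Ux)_i$. Writing $b_i=\max_{j\ne i}|\bar C_{ij}|$, we get
$$
\mathbb E\|\hat m-m\|_2^2\gtrsim(1+\|U\|_{\rm op})^{-2}\sum_ib_i^{12}.
$$
Under the hypotheses of Corollary 1(b), use (11) and Jensen's inequality.

Under those of Corollary 1(a), we have $\sum_i\|a_i\|_1^2\le\Lambda^2kd$. The first inequality in (10) then gives
$$
d\lesssim\sum_i\|a_i\|_1b_i\le\Lambda\sqrt{kd}\,\Big(\sum_ib_i^2\Big)^{1/2}.
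$$
Thus $d^{-1}\sum_ib_i^2\gtrsim1/k$, and Jensen's inequality gives $d^{-1}\sum_ib_i^{12}\gtrsim k^{-6}$. ∎
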